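\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{theorem}{Theorem}

\title{An Elementary Proof of the Bias Expansions for Local Linear\\
Estimators of Sensitivity Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The bias expansion of Da Veiga, Wahl and Gamboa for the local
linear estimator of $\V(\E(Y|X))$ is proved from first principles, using a
count of design points, the variance of a sample mean and Taylor's formula.
The remainder is $o_P(h^2)$ whenever $nh^2\to\infty$. Analytical examples
show that this condition, absent from the original statement, is necessary.
The same argument gives the bias of their second estimator and a corrected
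formula for its variance.\\

\noindent KEY WORDS: Local linear regression; Correlation ratio; Random design.
\end{abstract}

When the parameters of a physical model are fitted to experiments, their
errors are usually correlated. To decide which parameter deserves further
measurements, one ranks the inputs $X$ of the model by the \textit{first
order sensitivity index} of the output $Y$,
$$S=\frac{\V(\E(Y|X))}{\V(Y)}=1-\frac{\E(\V(Y|X))}{\V(Y)}.$$
This index depends only on the law of the pair $(X,Y)$. It can therefore be
estimated by one-dimensional smoothing, whatever the dependence among the
inputs.

Da Veiga, Wahl and Gamboa (2008), hereafter DWG, built on this observation
two local linear estimators, $\hat T_1$ for $\V(\E(Y|X))$ and $\hat T_2$ for
$\E(\V(Y|X))$. Their main theorem (Theorem 1) states that, with $n$ model
runs and bandwidth $h$, the bias of $\hat T_1$ given the design is
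\begin{equation}\label{dwg}
M_1h^2+\frac{M_2}{nh}+o_P(h^2)
\end{equation}
for explicit constants $M_1$ and $M_2$. Their Theorem 2 is a companion result
for $\hat T_2$. Both proofs import pointwise asymptotic theorems on local
polynomials and integrate them.

We give a short proof that needs no such theorem. The smoother is never
approximated at a fixed point, nor uniformly. Its $2\times2$ Gram matrix is
bounded from below by counting points, and all approximation errors are
estimated after integration. One estimate then handles the smoothing bias,
the noise and the boundary together.

The original statements need two corrections. First, DWG assume only $h\to0$
and $nh\to\infty$, and (\ref{dwg}) is false in that generality. Keeping their
assumptions on the model and the kernel, we prove (\ref{dwg}) when
$nh^2\to\infty$, and we give a counterexample for every other bandwidth
sequence that they allow. Second, the bias formula of their Theorem 2 holds
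as stated, but the variance formula does not, and we prove a corrected one.

Section 1 discusses the available arguments and what we borrow from them.
Section 2 defines the estimators and states the theorems. The counterexamples
are in Section 3 and closing comments in Section 4. The appendix contains the
assumptions and the proofs; the whole proof of the main theorem is
Section A.2.

\section{EARLIER ANALYSES OF PLUG-IN ESTIMATORS}

\subsection{Integration of Pointwise Expansions}
The closest work is that of DWG, and we know of no other proof for their
estimators. They quote the conditional bias and variance of the smoother at a
fixed point from Fan, Gijbels, Hu and Huang (1996), and those of the
residual-based variance estimator from Fan and Yao (1998). They combine these
with the unbiasedness of empirical moments, which we also use.

This identifies $M_1$ and $M_2$ quickly, but the analysis lies in the quoted
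theorems, and two steps remain open. A pointwise $o_P$ term cannot be
integrated without further control, as Section 3.1 shows. Moreover, the
fitted values at new points are treated as independent given the design,
although they share the same responses.

\subsection{Uniform Control of the Smoother}
Integration can be justified by uniform convergence of the kernel averages
that make up the smoother; see Dony, Einmahl and Mason (2006) for results of
this type. This calls for empirical process bounds and further conditions on
the kernel. A cheaper classical observation is that a lower bound on the Gram
matrix already controls the size of the weights (Tsybakov 2009, Section 1.6;
Ga\"{\i}ffas 2004 for random designs). We use this observation. By itself it
gives orders of magnitude, but not the constants.

\subsection{Linearization of Integral Functionals}
It is also well known that integrating the linear part of a kernel estimator
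produces an ordinary sample mean (Goldstein and Messer 1992; Newey 1994). We
apply this device to the conditional bias and variance, viewed as functions
of the design. Other smoothing estimators of $S$ are studied by Doksum and
Samarov (1995), Huang and Chen (2008), Sol\'{\i}s (2018) and Da Veiga,
Gamboa, Klein, Lagnoux and Prieur (2023). The condition $nh^2\to\infty$
already appears in Huang and Chen's analysis of their estimator.

\section{A DIRECT APPROACH}

\subsection{Definition of the Estimators}
Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$, where $X$ has
density $f$ on $I=[a,b]$. Put $m(x)=\E(Y|X=x)$ and $\sigma^2(x)=\V(Y|X=x)$.
For a kernel $K$, a bandwidth $h$ and $x\in I$, set
$$u_i=\frac{X_i-x}{h},\qquad z_i=\binom{1}{u_i},\qquad e=\binom10,\qquad
G(x)=\frac1{nh}\sum_{i=1}^nK(u_i)z_iz_i^T.$$
The least-squares line with weights $K(u_i)$ takes at $x$ the value
$\sum_iw_i(x)Y_i$, where
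\begin{equation}\label{weights}
w_i(x)=\frac1{nh}K(u_i)\,z_i^TG(x)^{-1}e,\qquad\text{so that}\qquad
\sum_iw_i(x)z_i=e.
\end{equation}
From now on $w_i$ denotes these weights for a pair $(K_1,h_1)$, and $v_i$
denotes them for a pair $(K_2,h_2)$. The conditional moments are estimated by
$$\hat m(x)=\sum_iw_i(x)Y_i,\qquad
\hat\sigma^2(x)=\sum_iv_i(x)\hat r_i^2,\qquad \hat r_i=Y_i-\hat m(X_i).$$
Any measurable convention may be used where $G(x)$ is singular. Given a
second, independent sample $(\tilde X_j)_{j\le n'}$ from $f$, with $n'\ge2$,
the estimators of DWG are
$$\hat T_1=\frac1{n'-1}\sum_{j=1}^{n'}\Bigl(\hat m(\tilde X_j)
-\frac1{n'}\sum_{l=1}^{n'}\hat m(\tilde X_l)\Bigr)^2,\qquad
\hat T_2=\frac1{n'}\sum_{j=1}^{n'}\hat\sigma^2(\tilde X_j).$$

\subsection{Bias and Variance Expansions}
We write $\E_\X$ and $\V_\X$ for moments given $\X=(X_1,\dots,X_n)$, and set
$\mu_j(K)=\int u^jK$ and $\nu_j(K)=\int u^jK^2$. The letters $c,C$ denote
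positive constants that depend only on the model and the kernels and may
change at each occurrence. The assumptions are those of DWG and are recalled
in Section A.1.

\begin{theorem}
Assume (A0)--(A4) and (C0). Let $M_1=\mu_2(K_1)\Cov(m(X),m''(X))$ and
$M_2=\nu_0(K_1)\int_I\sigma^2$, and define $\mathcal R_n$ by
$$\E_\X(\hat T_1)=\V(\E(Y|X))+M_1h_1^2+\frac{M_2}{nh_1}+\mathcal R_n.$$
For large $n$ there is an event $\Omega$, determined by $\X$, such that
\begin{equation}\label{main}
\PP(\Omega^c)\le \frac{C}{h_1}\exp(-cnh_1),\qquad
\E(|\mathcal R_n|\mathbf 1_\Omega)\le
C\Bigl(h_1^2+\frac1{nh_1}\Bigr)\Bigl(h_1+\frac1{nh_1}\Bigr).
\end{equation}
In particular:
\begin{itemize}
\item[(i)] if $nh_1/\log n\to\infty$, then
$\mathcal R_n=o_P(h_1^2+1/(nh_1))$ and $\hat T_1$ is asymptotically unbiased
given $\X$;
\item[(ii)] if $nh_1^2\to\infty$, then $\mathcal R_n=o_P(h_1^2)$.
\end{itemize}
\end{theorem}

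\textit{Remark 1.} Part (ii) is the expansion (\ref{dwg}), with the constants
of DWG. Neither of the two bandwidth conditions can be weakened
(Section 3.3).

\begin{theorem}
Assume (B0)--(B4) and (C0). Let $V_1=\frac12\mu_2(K_2)\E((\sigma^2)''(X))$
and $V'=\mu_2(K_2)\Cov(\sigma^2(X),(\sigma^2)''(X))$. Then
\begin{align*}
\E_\X(\hat T_2)&=\E(\V(Y|X))+V_1h_2^2+O_P(h_1^3+h_2^3),\\
\V_\X(\hat T_2)&=\frac1{n'}\Bigl\{\V(\sigma^2(X))+V'h_2^2
+O_P(h_1^3+h_2^3)\Bigr\}+O_P\Bigl(\frac1n\Bigr).
\end{align*}
Hence $\hat T_2$ is consistent as $n,n'\to\infty$.
\end{theorem}

\textit{Remark 2.} The first line is the formula of DWG with a smaller
remainder. In the second they have the leading term $\E(\sigma^4(X))/n'$. For
fixed $n'$ this exceeds the true limit by $(\E\sigma^2(X))^2/n'>0$. Their
terms $V_2h_2^2+V_3h_1^2$ become $(V_2+V_3)h_2^2=V'h_2^2$, and their term
$V_4/(nh_2)$ is $O(h_2^3)$ under (B0). The term $O_P(1/n)$ accounts for the
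shared responses.

\subsection{Consequences for Sensitivity Analysis}
For a model with several inputs, the theorems apply to each input in turn,
with no assumption of independence. The usual choice $h_1\asymp n^{-1/5}$
falls under Theorem 1(ii). The two bias terms are balanced by the smaller
bandwidth $h_1\asymp n^{-1/3}$, for which the conditional bias is
$O_P(n^{-2/3})$ and the remainder is $O_P(1/n)$.

\section{EXAMPLES}
The examples show only that the bandwidth conditions are necessary; the
proofs of the theorems do not depend on them. Let $X$ be uniform on $[0,1]$,
let $Y=X^2+\varepsilon$ with $\varepsilon$ an independent standard normal
variable, and take $K_1(u)=K(u)=(1-|u|)_+$. Then (A1)--(A4) and (C0) hold. We
write $h=h_1$ and $k=nh$, and assume (A0).

\subsection{An Isolated Pair of Design Points}
Suppose that $k\le(\log n)/50$. We show that $\E_\X(\hat T_1)\to\infty$ in
probability. The cause is the instability in sparse regions analysed by
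Seifert and Gasser (1996).

The $n+1$ spacings of the design are jointly distributed as
$\xi_j/\sum_l\xi_l$, with $\xi_j$ independent standard exponential variables.
Split the $\xi_j$ into disjoint consecutive triples. For large $n$, a triple
has both outer terms above $3k$ and its middle term below $n^{-3/4}$ with
probability at least $n^{-0.87}/2$. With probability tending to one, some
triple does so and $n/2\le\sum_l\xi_l\le3n/2$. There are then two design
points at distance $d\le2n^{-7/4}$ from each other, and at distance more than
$2h$ from the remaining points and from $\{0,1\}$.

On the interval $J$ of length $h/2$ starting at the left one, $\hat m$ is the
line through these two observations. Its slope $\hat\beta$ has conditional
variance $2/d^2$. Given the first sample, the mean of $\hat T_1$ is the
variance of $\hat m(\tilde X_1)$, which is at least
$\min_t\int_J(\hat m-t)^2=\hat\beta^2|J|^3/12$. Whatever the convention at
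singular points, we get
$$\E_\X(\hat T_1)\ge\frac{h^3}{48d^2}\ge\frac{k^3\sqrt n}{192}\to\infty.$$

\subsection{A Second-Order Noise Term}
Suppose now that $k/\log n\to\infty$ and $kh=nh^2\to0$, as for $h=n^{-2/3}$.
We show that $\mathcal R_n$ is not $o_P(h^2)$, using the notation and
estimates of Section A.2. Put $\Phi=e^TG^{-1}QG^{-1}e$. It is bounded on
$\Omega$, because $Q\preceq G$. With $J=[h,1-h]$, Step 4 of that section
therefore gives
$$k^2\mathcal R_n=k\int_J(\Phi-\nu_0)+o_P(1).$$
Write $G=(G_{j+l})$ and $Q=(Q_{j+l})$ for $j,l\in\{0,1\}$, and $t=G_1/G_2$.
On $J$ the variables $g_j=G_j-\mu_j$ and $q_j=Q_j-\nu_j$ are centered; let
$\Delta$ be the vector of all six. Here $\mu_2=1/6$, $\nu_0=2/3$ and
$\nu_2=1/15$. The expansion of Step 3, carried one order further, reads on
$\Omega$
\begin{gather*}
\Phi=\frac{Q_0-2tQ_1+t^2Q_2}{(G_0-tG_1)^2}
=\nu_0+(q_0-2\nu_0g_0)+P+O(|\Delta|^3),\\
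P=2g_0^2-2g_0q_0+\tfrac{52}5g_1^2-12g_1q_1.
\end{gather*}
The linear term integrates to a centered sample mean of size
$O_P(n^{-1/2})=o_P(1/k)$. Each coordinate of $\Delta$ is a sum of independent
centered terms bounded by $C/k$, with total variance at most $C/k$. Hence
$\E|\Delta|^4\le C/k^2$. It follows that $k^2\mathcal R_n=Z_n+o_P(1)$, where
$Z_n=k\int_JP$ is bounded in $L^2$.

On $J$, two of these entries, say $k^{-1}\sum_iL_1(u_i)$ and
$k^{-1}\sum_iL_2(u_i)$, have covariance $(\int L_1L_2+O(h))/k$. Thus
$$\E Z_n\to2\int K^2-2\int K^3+\frac{52}5\int u^2K^2-12\int u^2K^3
=\frac43-1+\frac{52}{75}-\frac25=\frac{47}{75}.$$
By uniform integrability, $k^2\mathcal R_n$ does not tend to zero in
probability. Since $k^2h^2\to0$, the claim follows.

\subsection{Necessity of the Bandwidth Conditions}
Both examples remain valid along subsequences. Also, replacing $K$ by the
admissible kernel $\lambda K(\lambda\,\cdot)$ has the same effect on
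$\hat T_1$ and $\mathcal R_n$ as replacing $h$ by $h/\lambda$.

If $nh/\log n$ is bounded along a subsequence, Section 3.1 applies for a
large fixed $\lambda$, and even asymptotic unbiasedness fails. Suppose next
that $nh/\log n\to\infty$ and that $nh^2$ is bounded along a subsequence. If
(\ref{dwg}) held for every integer $\lambda\ge1$, a diagonal argument would
give it for $K$ and the bandwidths $h/\lambda_n$, where $\lambda_n\to\infty$
slowly enough that $nh/(\lambda_n\log n)\to\infty$. This contradicts
Section 3.2. So, under (A0), \textit{the expansion (\ref{dwg}) holds for all
admissible models and kernels if and only if $nh^2\to\infty$.}

\section{DISCUSSION AND CONCLUSION}
The bias of $\hat T_1$ is an integral, and the proof is short because it
estimates integrals directly. The boundary needs no expansion of its own, and
the only fact required at every $x$ is a crude lower bound on $G(x)$. For
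$\hat T_2$, the effect of estimating $m$ is read off from an exact formula
for the mean squared residuals, which replaces the appeal to Fan and Yao
(1998).

As in the theorems of DWG, the bandwidths here are deterministic. Data-driven
bandwidths, and densities that vanish at an endpoint, would need further
arguments.

\section*{APPENDIX: PROOFS OF THEOREMS}

\subsection*{A.1 Assumptions}
DWG state their regularity conditions near an unspecified point $x$. As the
conclusions are integrals over $I$, we read the conditions as holding at
every $x\in I$, one-sidedly at $a$ and $b$. By compactness they take the
following form.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(A0)] $h_1\to0$ and $nh_1\to\infty$.
\item[(A1)] $K_1$ is a continuous, bounded, even density and
$\int|u|^7K_1<\infty$.
\item[(A2)] $f>0$ and $f''$ is bounded on $I$.
\item[(A3)] $m\in C^3(I)$.
\item[(A4)] $(\sigma^2)'''$ is bounded and $m''\neq0$ on $I$.
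\item[(B0)] $h_i\to0$ and $\liminf nh_i^4>0$ for $i=1,2$.
\item[(B1)] $K_1,K_2$ are even Lipschitz densities with bounded support.
\item[(B2)] $f$ is positive and Lipschitz on $I$.
\item[(B3)] $\E(Y^4)<\infty$.
\item[(B4)] $m,\sigma^2\in C^3(I)$, $\sigma^2>0$, and $\E(Y^j|X=\cdot)$ is
continuous on $I$ for $j=3,4$.
\item[(C0)] The support of $f$ is $I=[a,b]$.
\end{itemize}
Of (A2)--(A4) we use only that $f$ is positive and that $f$, $m''$ and
$\sigma^2$ are Lipschitz on $I$. Throughout, $n$ is large, integrals in $x$
run over $I$, and $\preceq$ is the usual order on symmetric matrices. We put
$\varepsilon_i=Y_i-m(X_i)$, $\sigma_i^2=\sigma^2(X_i)$ and
$$D(\psi)=\int\psi^2f-\Bigl(\int\psi f\Bigr)^2.$$

\subsection*{A.2 Proof of Theorem 1}
Write $K=K_1$, $h=h_1$ and $\rho=h+1/(nh)$. Note that $n^{-1/2}\le\rho$.

\medskip\noindent\textit{Step 1: Counting points.}
Choose $\tau,\delta>0$ such that $K\ge c$ on $\pm[\tau,\tau+3\delta]$. Cut
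$I$ into equal cells of length between $\delta h/4$ and $\delta h/2$. The
number $N$ of design points in a cell is binomial, with mean between $cnh$
and $Cnh$. Let $\Omega$ be the event that $|N-\E N|\le\E N/2$ for every cell.
Chernoff's inequality $\PP(|N-\E N|>\E N/2)\le2\exp(-\E N/12)$ gives the
first bound in (\ref{main}).

For each $x\in I$, one of the intervals $x\pm h[\tau,\tau+3\delta]$ lies in
$I$, and its first and last thirds each contain a cell. On $\Omega$ this
provides at least $cnh$ disjoint pairs $(i,j)$ with $K(u_i),K(u_j)\ge c$,
$|u_i|,|u_j|\le C$ and $|u_i-u_j|\ge\delta$. The matrix $z_iz_i^T+z_jz_j^T$
has determinant $(u_i-u_j)^2$ and bounded trace, so its least eigenvalue is
at least $c$. Summing over the pairs and using (\ref{weights}), we have on
$\Omega$
\begin{equation}\label{gram}
G(x)\succeq c\,\Id,\qquad |w_i(x)|\le\frac C{nh}K(u_i)(1+|u_i|)
\quad(x\in I),\qquad\int|w_i|f\le\frac Cn.
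\end{equation}
Below, $U=O_1(t)$ means $\E(|U|\mathbf 1_\Omega)=O(t)$.

\medskip\noindent\textit{Step 2: Kernel averages.}
Let $\int(1+|u|)|L|$ and $\int L^2$ be finite, let $\varphi$ be Lipschitz on
$I^2$, and set
$$A(x)=\frac1{nh}\sum_iL(u_i)\varphi(x,X_i),\qquad
A_*(x)=f(x)\varphi(x,x)\int L.$$
We claim that, for every fixed bounded function $\psi$,
\begin{equation}\label{avg}
\E\int(A-A_*)^2=O(\rho),\qquad \E\Bigl|\int\psi\,(A-A_*)\Bigr|=O(\rho).
\end{equation}
Let $p(x,t)=\varphi(x,t)f(t)$ for $t\in I$, and $p(x,t)=0$ otherwise. Then
$$\E A(x)-A_*(x)=\int L(u)\{p(x,x+hu)-p(x,x)\}\,du.$$
The difference in braces is bounded. It is at most $Ch|u|$ in absolute value
unless $x+hu\notin I$, which happens for a set of $x$ of length at most
$h|u|$. So $\E A-A_*$ is bounded and $\int|\E A-A_*|\le Ch$. Next,
$\V A(x)\le C(nh)^{-1}\int L^2$. Finally, $\int\psi A$ is the mean of $n$
independent variables bounded by $C\|\psi\|_\infty\int|L|$, so its standard
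deviation is $O(n^{-1/2})$. These three facts give (\ref{avg}).

\medskip\noindent\textit{Step 3: Linearization.}
Let $B=\E_\X\hat m-m$. Taylor's formula reads
$$m(t)=m(x)+m'(x)(t-x)+\theta(x,t)(t-x)^2,\qquad
\theta(x,t)=\int_0^1(1-s)\,m''(x+s(t-x))\,ds,$$
where $\theta$ is Lipschitz and $\theta(x,x)=m''(x)/2$. By (\ref{weights})
the weights reproduce affine functions. On $\Omega$ we thus have exactly
$$B=h^2\,e^TG^{-1}R,\qquad
\sum_i\sigma_i^2w_i^2=\frac1{nh}\,e^TG^{-1}QG^{-1}e,$$
where
$$R=\frac1{nh}\sum_iK(u_i)u_i^2\,\theta(x,X_i)z_i,\qquad
Q=\frac1{nh}\sum_iK(u_i)^2\sigma_i^2z_iz_i^T.$$
By (A1), Step 2 applies to every entry of $G$, $R$ and $Q$. As $K$ is even,
$$G_*=f\,\mathrm{diag}(1,\mu_2),\qquad R_*=\tfrac12\mu_2fm''e,\qquad
Q_*=f\sigma^2\,\mathrm{diag}(\nu_0,\nu_2).$$

Both $e^TG^{-1}R$ and $e^TG^{-1}QG^{-1}e$ are scalar products $F(G)\cdot H$,
with $H=R$ or $H=Q$ and with $F$ polynomial in the entries of $G^{-1}$. Each
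derivative of $F$ is bounded on the convex set $\{G\succeq c\,\Id\}$. For $c$
small, this set contains $G_*(x)$ and, on $\Omega$, $G(x)$ for all $x$. Hence,
on $\Omega$,
\begin{align*}
F(G)\cdot H-F(G_*)\cdot H_*
&=F(G_*)\cdot(H-H_*)+F'(G_*)[G-G_*]\cdot H_*\\
&\quad+O(|G-G_*|^2+|H-H_*|^2).
\end{align*}
The linear terms have fixed bounded coefficients. Multiply by a fixed bounded
$\psi$ and integrate. By (\ref{avg}), each term on the right contributes
$O_1(\rho)$, and so
\begin{equation}\label{int}
\int\psi B=\frac{\mu_2h^2}2\int\psi m''+O_1(h^2\rho),\qquad
\int f\sum_i\sigma_i^2w_i^2=\frac{M_2}{nh}+O_1\Bigl(\frac\rho{nh}\Bigr).
\end{equation}

\medskip\noindent\textit{Step 4: Conclusion.}
Given the whole first sample, $\hat T_1$ is an unbiased estimator of
$D(\hat m)$. Now $\hat m=m+B+\sum_i\varepsilon_iw_i$, and the $\varepsilon_i$
are independent and centered given $\X$. Since $D$ is a quadratic form, on
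$\Omega$
\begin{align*}
\E_\X(\hat T_1)&=D(m+B)+\sum_i\sigma_i^2D(w_i)\\
&=D(m)+2\int(m-\E Y)fB+\int f\sum_i\sigma_i^2w_i^2
+D(B)-\sum_i\sigma_i^2\Bigl(\int w_if\Bigr)^2.
\end{align*}
The first term is $\V(\E(Y|X))$. By (\ref{int}), the next two are
$M_1h^2+O_1(h^2\rho)$ and $M_2/(nh)+O_1(\rho/(nh))$. The fourth is at most
$Ch^4\int|R|^2=O_1(h^4)$. By (\ref{gram}), the last sum is at most
$C/n\le C\rho/(nh)$. This proves (\ref{main}).

If $nh/\log n\to\infty$, then $\PP(\Omega)\to1$, and (i) follows from
Markov's inequality and $\rho\to0$. If $nh^2\to\infty$, then again
$\PP(\Omega)\to1$, and the second bound in (\ref{main}), divided by $h^2$, is
$C\{\rho+(nh^2)^{-1}+(nh^2)^{-2}\}\to0$. This is (ii). \hfill$\square$

\subsection*{A.3 Proof of Theorem 2}
Steps 1--3 apply to both smoothers. We work on the intersection of their two
events $\Omega$, whose probability tends to one. Put $\eta=h_1^3+h_2^3$; by
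(B0), $1/(nh_1)$ and $1/(nh_2)$ are $O(\eta)$. The kernels have bounded
support, so each window meets a bounded number of cells. Then (\ref{gram})
gives, for all $x$ and $j$,
$$\sum_i|w_i(x)|\le C,\qquad\sum_i|w_j(X_i)|\le C,\qquad
\sum_iw_i(x)^2\le\frac C{nh_1},\qquad|B(x)|\le Ch_1^2.$$
The same bounds hold for $v_i$, $h_2$ and $B_2=\sum_iv_i\sigma_i^2-\sigma^2$.
As in Ruppert, Wand, Holst and H\"ossjer (1997), we write the residuals in
matrix form:
$$\hat r=(\Id-W)\varepsilon-\beta,\qquad W_{ij}=w_j(X_i),\qquad
\beta_i=B(X_i).$$

\noindent\textit{Bias.} This form gives
$$\E_\X(\hat r_i^2)=\sigma_i^2-2W_{ii}\sigma_i^2+\sum_jW_{ij}^2\sigma_j^2
+\beta_i^2=\sigma_i^2+O(\eta).$$
Hence $s:=\E_\X\hat\sigma^2=\sigma^2+B_2+O(\eta)$ uniformly on $I$. Apply the
first formula in (\ref{int}) with $\sigma^2$ in place of $m$, taking $\psi=f$
and then $\psi=2(\sigma^2-\E\sigma^2(X))f$. We obtain
$$\int sf=\E\sigma^2(X)+V_1h_2^2+O_P(\eta),\qquad
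D(s)=D(\sigma^2)+V'h_2^2+O_P(\eta).$$
Since $\E_\X(\hat T_2)=\int sf$, the first claim follows.

\medskip\noindent\textit{Variance.} For coefficients $\alpha_i$ depending
only on $\X$, we have
\begin{equation}\label{quad}
\V_\X\Bigl(\sum_i\alpha_i\hat r_i^2\Bigr)\le C\sum_i\alpha_i^2.
\end{equation}
Indeed, the squared operator norm of a matrix is at most the product of its
largest absolute row and column sums, so $U=\Id-W$ has bounded norm. With
$\Lambda=\mathrm{diag}(\alpha_i)$ and $M=U^T\Lambda U$, the sum in
(\ref{quad}) equals
$\varepsilon^TM\varepsilon-2\beta^T\Lambda U\varepsilon+\beta^T\Lambda\beta$.
The conditional fourth moments are bounded by (B4), so
$$\V_\X(\varepsilon^TM\varepsilon)=\sum_iM_{ii}^2\V_\X(\varepsilon_i^2)
+2\sum_{i\ne j}M_{ij}^2\sigma_i^2\sigma_j^2
\le C\sum_{i,j}M_{ij}^2\le C\|U\|^4\sum_i\alpha_i^2.$$
The linear term has variance at most
$C|U^T\Lambda\beta|^2\le C\sum_i\alpha_i^2$. This proves (\ref{quad}).

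Conditioning on the first sample now yields
$$\V_\X(\hat T_2)=\frac1{n'}\bigl\{D(s)+\E_\X D(\hat\sigma^2-s)\bigr\}
+\V_\X\Bigl(\int\hat\sigma^2f\Bigr).$$
By (\ref{quad}) with $\alpha_i=v_i(x)$, we have
$0\le\E_\X D(\hat\sigma^2-s)\le\int\V_\X(\hat\sigma^2)f\le C/(nh_2)=O(\eta)$.
By (\ref{quad}) with $\alpha_i=\int v_if=O(1/n)$, the last term is at most
$C/n$. The second claim follows, and Chebyshev's inequality gives
consistency. \hfill$\square$

\section*{REFERENCES}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Da Veiga, S., Gamboa, F., Klein, T., Lagnoux, A. and Prieur, C. (2023),
`New estimation of Sobol' indices using kernels', arXiv:2303.17832.
\item Da Veiga, S., Wahl, F. and Gamboa, F. (2008), `Local polynomial
estimation for sensitivity analysis on models with correlated inputs',
arXiv:0803.3504. All our comments refer to this version.
\item Doksum, K. and Samarov, A. (1995), `Nonparametric estimation of global
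functionals and a measure of the explanatory power of covariates in
regression', \textit{Ann. Statist.} 23, 1443--1473.
\item Dony, J., Einmahl, U. and Mason, D. M. (2006), `Uniform in bandwidth
consistency of local polynomial regression function estimators',
arXiv:math/0601548.
\item Fan, J., Gijbels, I., Hu, T.-C. and Huang, L.-S. (1996), `A study of
variable bandwidth selection for local polynomial regression',
\textit{Statist. Sinica} 6, 113--127.
\item Fan, J. and Yao, Q. (1998), `Efficient estimation of conditional
variance functions in stochastic regression', \textit{Biometrika} 85,
645--660.
\item Ga\"{\i}ffas, S. (2004), `Convergence rates for pointwise curve
estimation with a degenerate design', arXiv:math/0410354.
\item Goldstein, L. and Messer, K. (1992), `Optimal plug-in estimators for
nonparametric functional estimation', \textit{Ann. Statist.} 20, 1306--1328.
\item Huang, L.-S. and Chen, J. (2008), `Analysis of variance, coefficient of
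determination and $F$-test for local polynomial regression',
\textit{Ann. Statist.} 36, 2085--2109.
\item Newey, W. K. (1994), `Kernel estimation of partial means and a general
variance estimator', \textit{Econometric Theory} 10, 233--253.
\item Ruppert, D., Wand, M. P., Holst, U. and H\"ossjer, O. (1997), `Local
polynomial variance-function estimation', \textit{Technometrics} 39,
262--273.
\item Seifert, B. and Gasser, T. (1996), `Finite-sample variance of local
polynomials: analysis and solutions', \textit{J. Amer. Statist. Assoc.} 91,
267--275.
\item Sol\'{\i}s, M. (2018), `Non-parametric estimation of the first-order
Sobol indices with bootstrap bandwidth', arXiv:1803.03333.
\item Tsybakov, A. B. (2009), \textit{Introduction to Nonparametric
Estimation}, Springer, New York.
\end{list}

\end{document}
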